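# Exact Locality and Sparsity in ν-Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness measure $\nu$ of Kjellqvist and Doyle charges a diagonal perturbation the sum of its gains. Let $\bar\nu$ be its convex upper bound. We prove that a stable linear time-invariant network with $\nu>0$ has exactly the same $\nu$ as a subnetwork of diameter at most $2e\bar\nu/\nu$. If the network has degree $d$, this subnetwork has $O(d^{5/2}\bar\nu/\nu)$ nodes. Both results hold for block-diagonal time-varying uncertainty in every $\ell_q$ norm. For scalar channels in $\ell_\infty$, the size bound improves to the optimal order $d\bar\nu/\nu$, and any number of digits of $\nu$ can be computed in polynomial time when $\mu/\nu$ is bounded.

## I. Introduction

A robustness test is of limited use in a large network if it must examine the whole network at once. Kjellqvist and Doyle [1] proposed a measure with such networks in mind. A stable system is placed in feedback with a diagonal perturbation, which pays the sum of the gains of its entries. The measure $\nu$ is the reciprocal of the least payment that destabilizes the loop. The structured singular value $\mu$ charges only the largest gain.

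The sum was chosen by analogy with the LASSO [2]. However, nothing in the definition forces the worst perturbation to be sparse, or to stay in one part of the network. Two systems show what can happen:

$$
\begin{aligned}
\text{chain:}\quad &x_i(t+1)=\delta_i\,(x_{i-1}(t)+x_{i+1}(t)), &&x_0=x_{n+1}=0,\\
\text{ring:}\quad &x_i(t+1)=\delta_i\,x_{i+1}(t), &&x_{n+1}=x_1.
\end{aligned}
$$

The chain has $\mu=2\cos(\pi/(n+1))$, which no proper part of it attains. Yet $\nu=1/2$ for all $n\ge2$, and two neighbors attain this value. The ring has $\nu=1/n$, and every node is needed. The convex upper bound $\bar\nu$ of [1] equals one for both systems, so the gap $\kappa=\bar\nu/\nu$ is $2$ for the chain and $n$ for the ring.

This article shows that the gap always limits the extent of the worst case. Consider a discrete-time system with summable impulse response and $\nu>0$, under block-diagonal linear time-varying (LTV) uncertainty in any $\ell_q$ norm. Its $\nu$ is attained exactly on a set $S$ of nodes with the following properties.

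1. The diameter of $S$ is at most $2e\kappa$ hops.
2. If each output depends on at most $d$ nodes, then $|S|\le900\,d^{5/2}\kappa$. For scalar channels in $\ell_\infty$, the setting of [1], we also have $|S|\le5000\,d\kappa$.
3. In the setting of [1], $|S|\le\gamma e^{2\gamma}$ with $\gamma=\mu/\nu$, even if the network is dense.

The linear dependence on $\kappa$, the order $d\kappa$ and the exponential dependence on $\gamma$ are all necessary.

The first property gives a lossless distributed test. If no block has gain above $m$, robustness to a budget $\beta$ is equivalent to robustness of every neighborhood of radius $2e\beta m$. The bounds also prove the polynomial-time conjecture of [1, Conj. 5] for systems with bounded $\mu/\nu$.

The closest earlier result is that of Motzkin and Straus [3]. It implies that for the adjacency matrix of an undirected graph, $\nu$ is attained on a clique. Their argument needs a quadratic form and hence symmetry. Elsner and Hadeler [4] studied the underlying spectral radius problem for non-negative matrices. Kjellson and Tegling [5] connected that problem to $\nu$ and obtained refined bounds and structural results for global solvers, leaving scalable computation open. You and Matni [6] impose sparsity on disturbances as a constraint. We know of no earlier size-independent bound on the exact worst case for nonsymmetric systems. Localized controller design [7], [8] produces the sparse closed-loop maps to which our degree bounds apply.

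### A. Outline

Section II expresses $\nu$ through signals and defines critical sets. Section III bounds their diameter, and Section IV bounds their size. Section V turns these bounds into algorithms, and Section VI concludes.

## II. Preliminaries and notation

Each node $i=1,\dots,n$ carries a real normed space $X_i$. A *network* is a block matrix $\mathbf G$ of bounded linear maps $G_{ij}:X_j\to X_i$. Its magnitude matrix has entries $M_{ij}=\|G_{ij}\|$ and spectral radius $\rho(M)$. There is a *link* $i\to j$ when $M_{ij}>0$. Hop distances ignore the directions of links.

A *signal* is a nonzero $w=(w_1,\dots,w_n)$ with $w_i\in X_i$. Its support is $\{i:w_i\ne0\}$. For a set $S$ of nodes, $\mathbf G_S$ is the principal subnetwork and $w_S$ is $w$ with the other components set to zero. We write $\mathbf 1_S$ for the indicator of $S$ and $\mathbf 1_i$ for that of $\{i\}$.

### A. The cost of a signal

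**Definition 1.** The cost of a signal and the measure $\nu$ of a network are

$$
c(w)=\sum_{i:\,w_i\ne0}\frac{\|w_i\|}{\|(\mathbf Gw)_i\|},\qquad
\nu(\mathbf G)=\frac1{\inf_w c(w)}. \tag{1}
$$

A zero denominator makes the cost infinite.

Clearly $\nu(\mathbf G_S)\le\nu(\mathbf G)$, and positive diagonal similarities preserve $\nu$. The upper bound of [1] is

$$
\bar\nu(\mathbf G)=\inf_{D_1,\dots,D_n>0}\ \max_{i,j}\frac{D_iM_{ij}}{D_j}\ \le\ \rho(M).
$$

It bounds $\nu$ for every network. Indeed, let $w$ have finite cost and support $S$, and put

$$
y_i=\|(\mathbf Gw)_i\|,\qquad \delta_i=\|w_i\|/y_i,\qquad x_i=D_iy_i\qquad(i\in S). \tag{2}
$$

If all $D_iM_{ij}/D_j\le m$, then $x_i\le m\sum_j\delta_jx_j$. Taking the largest $x_i$ gives $m\,c(w)\ge1$.

Definition 1 agrees with the dynamical definition. The construction below is of the kind used by Khammash and Pearson [9] and Shamma [10].

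**Proposition 1.** Let $1\le q\le\infty$ and $X_i=\ell_q(\mathbb N;\mathbb R^{k_i})$. Let $\mathbf G$ be causal and time-invariant, with absolutely summable impulse response. Call a causal, bounded, linear $\boldsymbol\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_n)$ destabilizing if $I-\mathbf G\boldsymbol\Delta$ has no causal bounded inverse. Then

$$
\inf\Big\{\sum_i\|\Delta_i\|:\boldsymbol\Delta\text{ destabilizing}\Big\}=\inf_wc(w).
$$

*Proof.* In the Banach algebra of causal bounded operators, $I-\mathbf G\boldsymbol\Delta$ is invertible exactly when $I-\boldsymbol\Delta\mathbf G$ is.

Let $\boldsymbol\Delta$ be destabilizing, and let $t\in(0,1]$ be least such that $I-t\boldsymbol\Delta\mathbf G$ is not invertible. The norms of the inverses diverge as we approach $t$ from below. Hence there are unit signals $w^r$ with $(I-t\boldsymbol\Delta\mathbf G)w^r\to0$. Pass to a subsequence along which each $\|w_i^r\|$ converges, and let $S$ collect the nodes with positive limits. Then

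$$
\|w_i^r\|\le\|\Delta_i\|\,\|(\mathbf Gw_S^r)_i\|+o(1)\qquad(i\in S),
$$

so $\limsup c(w_S^r)\le\sum_i\|\Delta_i\|$.

Conversely, let $w$ have finite cost and support $S$. Let $P_T$ truncate to $[0,T]$, with $T$ large, and put $v=P_Tw$. For $i\in S$, choose a unit functional $\phi_i$ on this window with $\phi_i((\mathbf Gv)_i)=\|P_T(\mathbf Gw)_i\|>0$.

Let $\sigma$ be the delay by $L>T$ steps and let $\lambda>1$. On the two-sided time axis define

$$
W=\sum_{r\in\mathbb Z}\lambda^r\sigma^rv,\qquad \zeta_i=\phi_i((\mathbf GW)_i).
$$

By summability, $\zeta_i\to\|P_T(\mathbf Gw)_i\|$ as $L\to\infty$. For large $L$, set

$$
\Delta_iz=\frac{\lambda}{\zeta_i}\sum_{r\ge0}\phi_i(\sigma^{-r}z)\,\sigma^{r+1}v_i\qquad(i\in S),
$$

and $\Delta_i=0$ otherwise. These operators are causal, and $\|\Delta_i\|\le\lambda\|w_i\|/\zeta_i$ on $S$.

Split $W=W^++W^-$ into the terms with $r\ge0$ and $r<0$. Since $\boldsymbol\Delta\mathbf GW=W^+-v$,

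$$
(I-\boldsymbol\Delta\mathbf G)W^+=v+\boldsymbol\Delta\mathbf GW^-\in\ell_q.
$$

As $W^+$ is unbounded, $\boldsymbol\Delta$ is destabilizing. Let $L\to\infty$, then $\lambda\to1$ and $T\to\infty$. ∎

A real matrix $A$ is a network with $X_i=\mathbb R$. Solving $w=\Delta Aw$ for $\Delta=\operatorname{diag}(\delta_i)$ gives

$$
1/\nu(A)=\min\Big\{\sum_i|\delta_i|:\det(I-\Delta A)=0\Big\} \tag{3}
$$

whenever $\nu(A)>0$. Cheapest signals then exist, and their supports are those of the cheapest $\Delta$. If $A\ge0$, we may take $w,\Delta\ge0$, since $c(|w|)\le c(w)$.

For scalar channels and $q=\infty$, we have $\nu(\mathbf G_S)=\nu(M_S)$ for every $S$ [1, Prop. 1], and $\mu=\rho(M)$ [9]. Results on non-negative matrices therefore cover the setting of [1].

### B. Critical sets

From now on $\nu=\nu(\mathbf G)>0$. We write $\kappa=\bar\nu/\nu$ and $\gamma=\rho(M)/\nu$, so that $1\le\kappa\le\gamma$.

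**Definition 2.** A nonempty set $S$ is *critical* if

- (i) it is inclusion-minimal among the sets with $\nu(\mathbf G_S)=\nu$, or
- (ii) it is the support of a cheapest signal.

Sets of the first kind always exist, and every critical set satisfies $\nu(\mathbf G_S)=\nu$. Call a signal of finite cost *tight* if $c(w_U)\ge c(w)$ for every nonempty subset $U$ of its support.

**Lemma 1.** A critical set $S$ is the support of tight signals with cost arbitrarily close to $1/\nu$. It is strongly connected.

*Proof.* In case (ii), use the cheapest signal. In case (i), a signal supported in $S$ with cost close enough to $1/\nu$ is cheaper than every signal supported on a proper subset. It is therefore tight and has support $S$.

If no link led from a nonempty $U\subsetneq S$ to $S\setminus U$, then $c(w_U)=\sum_{i\in U}\delta_i<c(w)$, contradicting tightness. ∎

## III. Locality of the worst case

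The amplitudes of a tight signal cannot spread over too many orders of magnitude. If they did, some range of amplitudes would carry little of the cost, and it would pay to discard everything below that range.

**Lemma 2.** Let $w$ be tight with support $S$, and suppose $D_iM_{ij}/D_j\le m$ for $i,j\in S$. With $x$ as in (2),

$$
\max_{i\in S}x_i\le e^{2m\,c(w)}\min_{i\in S}x_i.
$$

*Proof.* Fix $\tau\in(\min x,\max x]$. The sets $U=\{i\in S:x_i\ge\tau\}$ and $V=S\setminus U$ are nonempty. Put

$$
a=\sum_{i\in U}\delta_i\frac{\tau}{x_i},\qquad b=\sum_{j\in V}\delta_j\frac{x_j}{\tau}.
$$

For $i\in U$, the triangle inequality gives

$$
\|(\mathbf Gw_U)_i\|\ge y_i-\sum_{j\in V}M_{ij}\delta_jy_j\ge y_i\Big(1-\frac{mb\tau}{x_i}\Big).
$$

If $m(a+b)<1$, it follows that

$$
c(w_U)\le\sum_{i\in U}\delta_i+\frac{mab}{1-mb}<\sum_{i\in U}\delta_i+b\le c(w).
$$

This contradicts tightness. Hence

$$
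1\le m(a+b)=m\sum_{i\in S}\delta_i\,e^{-|\log x_i-\log\tau|}.
$$

Integrate over $\log\tau$ from $\log\min x$ to $\log\max x$. Each exponential has integral at most $2$, and $\sum_i\delta_i=c(w)$. ∎

The lemma holds for all scalings at once. We can therefore scale by the exponential of a distance, a device due to Combes and Thomas [11].

**Theorem 1 (Locality).** Let $\mathbf G$ be a network with $\nu>0$, and let $m\ge\bar\nu$. Give the link $i\to j$ the length $1+\log(m/M_{ij})$. Any two distinct nodes of a critical set $S$ lie on a closed walk in $S$ whose length and number of links are both at most $4em/\nu$. In particular, $S$ has hop diameter at most $2e\kappa$.

*Proof.* Scalings preserve the product of the gains along a closed walk. For a closed walk with $r$ links, this product is thus at most $m^r$, so the length is at least $r$. Together with Lemma 1, this shows that the least length $\ell(i,j)$ of a walk in $S$ from $i$ to $j$ is finite, and that $\ell(i,i)=0$.

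Fix $k,l\in S$ and put $D_i=e^{-\ell(k,i)}$. The inequality $\ell(k,j)\le\ell(k,i)+1+\log(m/M_{ij})$ says that $D_iM_{ij}/D_j\le em$. For a tight $w$ with support $S$, Lemma 2 gives

$$
\ell(k,l)+\log(y_k/y_l)\le2em\,c(w).
$$

Exchange $k$ and $l$ and add. The amplitudes cancel, leaving $\ell(k,l)+\ell(l,k)\le4em\,c(w)$. Let $c(w)\to1/\nu$. For the last claim, take $m=\bar\nu$ and use the part of the walk with fewer links. ∎

### A. An exact local test

**Corollary 1.** Let $\varrho$ be a metric on the nodes, possibly taking infinite values, and suppose that

$$
M_{ij}\le m\min\{1,e^{1-\varrho(i,j)}\}.
$$

For $\beta>0$, let $B_i=\{j:\varrho(i,j)\le2e\beta m\}$. Then

$$
\nu(\mathbf G)<1/\beta\quad\Longleftrightarrow\quad\nu(\mathbf G_{B_i})<1/\beta\ \text{ for all }i.
$$

If these conditions fail, then $\nu(\mathbf G)=\max_i\nu(\mathbf G_{B_i})$.

*Proof.* One direction is monotonicity. Suppose that $\nu\ge1/\beta$. Each link $i\to j$ has length at least $\varrho(i,j)$. By Theorem 1, a critical set has $\varrho$-diameter at most $2e\beta m$, so it lies in some $B_i$. ∎

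The hop distance satisfies the hypothesis with $m=\max M_{ij}$. Each node can then run its part of the test after $\lceil2e\beta m\rceil$ rounds of exchanging models with its neighbors. The corollary also covers dense networks whose gains decay exponentially with distance, and there too the truncation causes no error.

**Remark 1.** No other $p$-norm of the gains, $1<p\le\infty$, has this property. Let $M$ be the adjacency matrix of the chain. For $p<\infty$, a worst case minimizes $\sum_i(w_i/(Mw)_i)^p$ over $w\ge0$. Giving amplitude $\epsilon$ to an unused neighbor of the support adds $O(\epsilon^p)$ and saves an amount of order $\epsilon$. Every node is therefore used, however long the chain. For $p=\infty$, the same follows from the Perron–Frobenius theorem.

## IV. Sparsity of the worst case

A set of small diameter can still be large. We first bound its size without any assumption on the links.

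**Theorem 2.** In a network with $\nu>0$, every critical set has at most $\gamma e^{2\gamma}$ nodes.

*Proof.* By Lemma 1, $M_S$ has a positive left Perron vector $D$, with eigenvalue $m\le\rho(M)$. Thus $D_iM_{ij}/D_j\le m$ on $S$. For a tight $w$ with support $S$,

$$
|S|\min x\le\sum_ix_i\le m\sum_j\delta_jx_j\le m\,c(w)\max x.
$$

Apply Lemma 2 and let $c(w)\to1/\nu$. ∎

### A. Networks of bounded degree

For bounded degree the growth is linear. The proof uses the optimality conditions of a real matrix that represents the critical set.

**Lemma 3.** Let $S$ be critical and $K>\kappa$. There are a real matrix $N$ indexed by $S$, vanishing wherever $M$ does, and a positive probability vector $\pi$ such that

$$
\nu(N)=1,\qquad\bar\nu(N)<K,\qquad N\pi=N^{\mathsf T}\pi=\mathbf 1, \tag{4}
$$

$$
u^{\mathsf T}Nu\le\sum_i\pi_i(Nu)_i^2\qquad\text{for all }u\in\mathbb R^S. \tag{5}
$$

If $\mathbf G$ is a non-negative matrix, then $N$ can be chosen non-negative.

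*Proof.* Take $w$ as in the proof of Lemma 1, with $\bar\nu\,c(w)<K$. For $i\in S$, choose a unit functional $\phi_i$ with $\phi_i((\mathbf Gw)_i)=y_i$. Define $A_{ij}=\phi_i(G_{ij}w_j)/\|w_j\|$, so that $|A_{ij}|\le M_{ij}$.

The cost of a vector $v$ for $A$ is at least the cost of the signal $(v_jw_j/\|w_j\|)_j$ for $\mathbf G$. Equality holds when $v_j=\|w_j\|$. Hence $\nu(A)\ge1/c(w)$. Moreover, $A$ has a cheapest vector $v$ with full support. In case (ii), take $v_j=\|w_j\|$. In case (i), every vector with smaller support costs more than $c(w)$.

Divide $A$ by $\nu(A)$, and put

$$
z=Av,\qquad\pi_i=|v_i|/|z_i|,\qquad N_{ij}=\frac{A_{ij}v_j}{z_i\pi_j}.
$$

The matrix $N$ arises from $A$ by a positive diagonal similarity and sign changes of rows and columns. These operations preserve $\nu$ and $\bar\nu$. Also $N\pi=\mathbf 1$, so $\pi$ is a cheapest vector for $N$. The cost of $\pi+\epsilon u$ is

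$$
1+\epsilon\,(\mathbf 1-N^{\mathsf T}\pi)^{\mathsf T}u+\epsilon^2\Big(\sum_i\pi_i(Nu)_i^2-u^{\mathsf T}Nu\Big)+O(\epsilon^3).
$$

Minimality gives (4) and (5). In the non-negative case, choose $w,v\ge0$. ∎

**Theorem 3 (Sparsity).** Let $\mathbf G$ be a network with $\nu>0$ and at most $d$ nonzero blocks in each row. Every critical set has at most $900\,d^{5/2}\kappa$ nodes.

*Proof.* Take $K,N,\pi$ from Lemma 3, and define

$$
\Pi=\operatorname{diag}(\pi),\qquad T=\Pi^{1/2}N\Pi^{1/2},\qquad C_j=\sum_i\pi_iN_{ij}^2.
$$

By (4) and Cauchy–Schwarz, $C_j\ge1$. Column $j$ of $T$ has squared Euclidean norm $t_j=\pi_jC_j$. We show that every node is linked to one with a large column, and that large columns are few.

*Step 1: entries of $N$.* By (3) and continuity, $\det(I-\Delta N)\ge0$ whenever $\sum_i|\delta_i|\le1$. Using one node gives $|N_{ii}|\le1$. Using two nodes with gains $\pm1/2$, and averaging over $\Delta$ and $-\Delta$, gives $|N_{ii}N_{jj}-N_{ij}N_{ji}|\le4$. Thus $|N_{ij}N_{ji}|\le5$.

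For $i\ne j$, insert $u=\mathbf 1_i/\sqrt{C_i}\pm\mathbf 1_j/\sqrt{C_j}$ into (5). The right side is at most $4$, so $|N_{ij}+N_{ji}|\le6\sqrt{C_iC_j}$. Either $|N_{ij}|\le7$ or $|N_{ji}|<1$. In both cases, and also for $i=j$,

$$
N_{ij}^2\le49\,C_iC_j.
$$

Substituting this in the definition of $C_j$ gives $\sum_{i:\,N_{ij}\ne0}t_i\ge1/49$. The inequality remains true with $\min\{t_i,1\}$ in place of $t_i$. Summing over $j$ yields

$$
|S|\le49\,d\sum_i\min\{t_i,1\}. \tag{6}
$$

*Step 2: a trace bound.* Condition (5) says that $f^{\mathsf T}Tf\le|Tf|_2^2$ for all $f$. Equivalently, $|(I-2T)f|_2\ge|f|_2$. Hence $H=T(I-2T)^{-1}$ exists, and every eigenvalue $\lambda$ of $T$ satisfies $|1-2\lambda|\ge1$.

For $g=(I-2T)f$ we have $Hg=Tf$, and therefore

$$
g^{\mathsf T}Hg=f^{\mathsf T}Tf-2|Tf|_2^2\le-|Hg|_2^2.
$$

Summing over an orthonormal basis bounds the Frobenius norm:

$$
\|H\|_F^2\le-\operatorname{tr}H=-\sum_\lambda\frac{\lambda}{1-2\lambda}\le\sum_\lambda|\lambda|.
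$$

Choose a positive diagonal $D$ such that the entries of $DND^{-1}$ have magnitude at most $K$. The matrix $T$ is similar to $\Pi DND^{-1}$. By Weyl's inequality, $\sum|\lambda|$ is at most the nuclear norm of the latter matrix. That norm is at most the sum of the Euclidean norms of its rows. Thus

$$
\|H\|_F^2\le\sqrt d\,K. \tag{7}
$$

*Step 3: counting columns.* Let $F$ be $I-2T$ with its columns normalized to unit length. Each row of $F$ has at most $d+1$ nonzero entries, so Cauchy–Schwarz gives $\|F\|_2^2\le d+1$. Since $H(I-2T)=T$, column $i$ of $HF$ has norm at least

$$
\frac{\sqrt{t_i}}{1+2\sqrt{t_i}}\ge\frac{\min\{\sqrt{t_i},1\}}3.
$$

By (7), it follows that

$$
\sum_i\min\{t_i,1\}\le9\|HF\|_F^2\le9(d+1)\sqrt d\,K.
$$

Now (6) gives $|S|\le882\,d^{5/2}K$. Let $K\to\kappa$. ∎

### B. The optimal order for non-negative matrices

**Theorem 4.** Let $M$ be a non-negative matrix with $\nu>0$ and at most $d$ nonzero entries in each row. Every critical set has at most $5000\,d\kappa$ nodes. In particular, this bounds the support of every cheapest destabilizing $\Delta$.

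Take $K$, $N\ge0$ and $\pi$ from Lemma 3. By Lemma 1 applied to $N$, the matrices $P=N\Pi$ and $P^*=N^{\mathsf T}\Pi$ are irreducible. They are stochastic by (4), and they are adjoint for $\langle f,g\rangle=\sum_i\pi_if_ig_i$.

We show that these Markov chains spread out on the time scale $K$. Passing from large sets to pointwise estimates is inspired by the relation between hitting and mixing times in [12]. Put $a=1/(80K)$.

**Lemma 4.** If $g>0$ and $(1-a)Pg\le g$, then $\pi\{i:g_i\le e\min g\}\ge3/4$. The same holds with $P^*$ in place of $P$.

*Proof.* Choose $D$ with $D_iN_{ij}/D_j\le K$, and normalize $\min D=\min g=1$. Lemma 2, applied to the cheapest vector $\pi$, gives $\max D\le e^{2K}$.

Put $u_i=g_i^{-10K}$ and $x_i=D_iu_i$. By Jensen's inequality,

$$
Pu\ge(1-a)^{10K}u\ge\tfrac78u.
$$

Also $\max x\ge1$, whereas $x_i<e^{-8K}$ whenever $g_i>e$.

The function $b(\tau)=\sum_{j:\,x_j<\tau}\pi_jx_j/\tau$ has integral one with respect to $\log\tau$. Hence $b(\tau)\le1/(8K)$ for some $\tau\in[e^{-8K},1]$. The set $U=\{i:x_i\ge\tau\}$ is nonempty and lies in $\{i:g_i\le e\}$. For $v=(\Pi u)_U$ and $i\in U$,

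$$
(Nv)_i\ge\tfrac78u_i-\frac{K\tau b(\tau)}{D_i}\ge\tfrac34u_i.
$$

Thus $1\le c(v)\le\frac43\pi(U)$.

By (3), $\nu(N^{\mathsf T})=1$. So $N^{\mathsf T}$ also satisfies (4), and the argument applies to $P^*$. ∎

*Proof of Theorem 4.* Let $R=a(I-(1-a)P)^{-1}$, and define $R^*$ from $P^*$ in the same way. These matrices are positive, stochastic and adjoint.

Fix $i$ and put $f=N\mathbf 1_i$, so that $\langle f,\mathbf 1\rangle=1$. The vector $g=Rf$ is positive and satisfies

$$
g=af+(1-a)Pg. \tag{8}
$$

By Lemma 4, the set $E=\{j:g_j\le e\min g\}$ has mass at least $3/4$.

The vector $h=R^*\mathbf 1_E$ has entries in $(0,1]$ and mean $\pi(E)$. Lemma 4 for $P^*$ gives $\frac34\le e\min h+\frac14$. Consequently,

$$
e\min g\ge\langle g,\mathbf 1_E\rangle=\langle f,h\rangle\ge\min h\ge\frac1{2e}.
$$

Now suppose $N_{ij}>0$. Put $b=ag_j/2$, and test the vector

$$
v=(1-a)\Pi g+a\mathbf 1_i+b\mathbf 1_j.
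$$

By (8), $Nv=g+bN\mathbf 1_j$. Therefore

$$
1\le c(v)\le1-a+\frac{a}{bN_{ij}}+\frac{b}{g_j}.
$$

This gives $N_{ij}\le4/(ag_j)\le640e^2K<5000K$. Finally, (4) yields

$$
|S|=\sum_i\pi_i\sum_jN_{ij}\le5000\,dK.
$$

Let $K\to\kappa$. ∎

### C. Layered rings

The following matrices show that the orders in Theorems 1 and 4 are optimal, and that Theorem 2 must be exponential.

**Proposition 2.** Arrange the nodes in $r\ge2$ nonempty, cyclically ordered layers, and let $0<\eta<1/r$. Set $M_{ij}=1$ if $j$ lies in the layer after that of $i$. Set $M_{ij}=\eta$ if $i\ne j$ share a layer, and $M_{ij}=0$ otherwise. Then $\nu\ge1/r$, $\kappa\le r$, and the only critical set is the set of all nodes.

*Proof.* A unit amplitude on one node per layer costs $r$, and $\bar\nu=1$. A critical set cannot lie within one layer, where $\nu(M_S)\le\eta$. Being strongly connected, it meets every layer.

Take a cheapest $w\ge0$ with this support. If some node is unused, move to it half the amplitude of a used node in the same layer. The two resulting outputs are equal and exceed the old output of the used node. All other outputs are unchanged. The cost decreases, a contradiction. ∎

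Three choices of layer sizes give the claimed lower bounds.

- Singleton layers give hop diameter $\lfloor r/2\rfloor$ with $\kappa\le r$.
- For even $r$, alternating sizes $1$ and $d$ give $d$ nonzero entries per row and more than $dr/2$ nodes.
- Sizes $2^r,1,\dots,1$ with $\eta=2^{-r}$ give more than $2^r$ nodes. The vector $x$ equal to $2^{k-1}$ on layer $k$ satisfies $Mx\le3x$, so $\gamma\le3r$.

### D. Robust performance

Let $b$ contain the gains from a disturbance to the uncertain channels, and let $h$ contain the gains from those channels to one regulated output. In the $\ell_\infty$ theory [9], the worst-case increase in peak gain is

$$
J(\Delta)=h^{\mathsf T}\Delta(I-M\Delta)^{-1}b.
$$

The worst perturbation stays near the output.

**Corollary 2.** Let $M\ge0$ have entries at most $m$ and at most $d$ nonzero entries per row. Let $b>0$, and let $h\ge0$ have between $1$ and $d$ nonzero entries. Suppose $\beta>0$ and $\beta\nu(M)<1$, and put $K=\beta m+\max b/\min b$. Every maximizer of $J$ over non-negative diagonal $\Delta$ of trace at most $\beta$ has at most $10^4dK$ nonzero entries. They all lie within $4eK$ hops of the support of $h$.

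*Proof.* Let $J_*$ be the maximum. The Neumann series shows that $J_*\ge\beta\max h\,\min b$, and that every maximizer has trace $\beta$.

The matrix $M'=M+bh^{\mathsf T}/J_*$ has entries at most $K/\beta$ and at most $2d$ nonzero entries per row. Moreover,

$$
\det(I-M'\Delta)=\det(I-M\Delta)\,(1-J(\Delta)/J_*).
$$

Thus $\nu(M')=1/\beta$, and the support $S$ of a maximizer is critical for $M'$. Theorem 4 bounds its size.

Since $J_*>0$, the set $S$ meets the support of $h$. By Theorem 1, every node of $S$ is reached from there by at most $4eK$ links of $M'$. After its last visit to the support of $h$, such a walk uses only links of $M$. ∎

## V. Computing ν

Some restriction is needed for efficient high-precision computation unless P = NP. Let $M$ be the adjacency matrix of a graph with clique number $\omega\ge2$. By (3), $\nu(M)$ is the largest eigenvalue of $\Delta^{1/2}M\Delta^{1/2}$ over non-negative $\Delta$ of unit trace. The Rayleigh quotient turns this into the maximum of $u^{\mathsf T}Mu$ over the probability simplex, which equals $1-1/\omega$ [3].

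**Theorem 5.** Let $M$ be a non-negative rational matrix with $\nu>0$ and entries of at most $\tau$ bits. Then $\nu$ can be computed with relative error $2^{-k}$ as follows.

1. The time is $f(\mu/\nu)\operatorname{poly}(n,\tau,k)$, for a computable function $f$.
2. Suppose $M$ is given in sparse form, with at most $d$ nonzero entries in each row and column. Put $K=\max_{ij}M_{ij}/\nu$. Then the time is $n\,(2dK)^{O(dK)}\operatorname{poly}(\tau,k,\log n)$.

*Proof.* It suffices to decide whether $\beta\nu\ge1$ for rational $\beta\le2/\nu$. We can then start at $\beta=1/\max M_{ij}$, double until the answer is positive, and bisect.

For a set $U$ of $s$ nodes, (3) shows that $\beta\nu(M_U)\ge1$ exactly when the system

$$
w,\delta\ge0,\qquad\sum_iw_i=1,\qquad\sum_i\delta_i\le\beta,\qquad w=\operatorname{diag}(\delta)M_Uw
$$

is feasible. Feasibility of $O(s)$ quadratic constraints in $O(s)$ real variables is decidable in time $(2s)^{O(s)}$ times a polynomial in the bit length [13]. It remains to list small sets, one of which contains a critical set whenever $\beta\nu\ge1$.

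For the second claim, list the connected sets with at most $s=\lceil5000\,d\beta\max M_{ij}\rceil$ nodes. These suffice by Lemma 1 and Theorem 4. Each is traced by a walk of at most $2s$ steps in the underlying undirected graph, so there are at most $n(2d+1)^{2s}$ of them.

For the first claim, find a power of two $\lambda$ with $\mu<\lambda\le2\mu$. This takes polynomial time, because $\lambda>\mu$ exactly when $\lambda I-M$ has a non-negative inverse. Scale $M$ by the positive vector $D^{\mathsf T}=\mathbf 1^{\mathsf T}(\lambda I-M)^{-1}$. All column sums are then at most $\lambda$.

Put $L=\lceil11\beta\lambda\rceil\le44\mu/\nu+1$. Call a link *strong* if its scaled gain is at least $\lambda3^{-L}$. At most $3^L$ strong links enter each node. Let $U_j$ consist of the nodes that reach $j$ through at most $L$ strong links, so that $|U_j|\le(1+3^L)^L$.

Suppose $\beta\nu\ge1$, and apply Theorem 1 with $m=\lambda$. Every link has length at least one, and the closed walks have length at most $L$. All their links are therefore strong, so a critical set containing $j$ lies in $U_j$. Testing the $n$ sets $U_j$ decides the question. ∎

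## VI. Conclusions

Charging the sum of the gains confines the worst case to a subnetwork whose diameter is controlled by $\bar\nu/\nu$. For bounded degree, its size is linear in the same ratio. With a fixed budget and bounded block gains, robustness can therefore be verified neighborhood by neighborhood without conservatism.

We have not optimized the constants, and the algorithms remain at least exponential in their parameters. The optimal dependence on the degree is established only for non-negative matrices. We expect it to hold in general.

**Conjecture 1.** The bound in Theorem 3 can be replaced by $Cd\kappa$ for an absolute constant $C$.
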